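\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Pay}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of Efficiency and Stability at Pure Equilibria of a Renewable Energy Aggregation Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the main results of Khazaei and Zhao on aggregating renewable power producers. As in their model, commitments are arbitrary real numbers. It is assumed that the day-ahead price lies strictly between the two real-time prices, that outputs have finite means, and that total output has a continuous, invertible distribution function. The proof rests on one deviation: by moving the total commitment to its optimal level, any producer secures a fixed payoff, and these payoffs add up to the optimum. It follows, without differentiating any payoff, that a pure Nash equilibrium, if one exists, is unique, given in closed form, efficient and in the core, and that merging producers gain nothing at any pure equilibrium of the merged game. Existence follows under the original condition that each producer's conditional mean output has slope at most one in the total. The converse that was claimed for this condition is shown to be false for arbitrage-free prices. It is proven with the threshold two in place of one, and with the threshold one for Gaussian outputs.
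\end{abstract}

\begin{IEEEkeywords}
Renewable energy, payoff allocation, Nash equilibrium, core, newsvendor problem
\end{IEEEkeywords}

\section{Introduction}

A renewable power producer (RPP) that sells energy a day ahead pays for its forecast errors in real time. When several RPPs sell together, their errors partly cancel, and the resulting gain has to be divided among them. If the joint distribution of their outputs is known to the aggregator, a division that no subset of RPPs would reject, i.e., one \emph{in the core}, exists \cite{Baeyens} and can be written in closed form \cite{Zhao15}.

An aggregator that lacks this information can instead ask each RPP for one number and commit the sum \cite{Nayyar}. Any payoff allocation mechanism (PAM) then defines a \emph{non-cooperative game}. Khazaei and Zhao \cite{KZ} studied the PAM that settles every RPP's imbalance at the real-time price faced by the whole aggregation. Their main result is that, under a slope condition on the RPPs' conditional mean outputs, the game has a unique pure Nash equilibrium (NE), which has a closed form, is efficient, is in the core, and gives no reward for collusion. Kalathil, Wu, Poolla and Varaiya \cite{Kalathil} independently obtained a parallel result for storage sharing under a stronger slope condition. It was extended to multi-tier tariffs in \cite{Wang}.

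The proof in \cite{KZ} starts from the equilibrium \emph{commitments}. It differentiates the expected payoffs using bivariate densities, solves the first-order conditions, and matches their solution with the newsvendor formula \cite{Bitar}. It then evaluates the payoffs on and off equilibrium to obtain existence. Finally, it reaches the core through individual rationality and an equilibrium of a second game.

In this paper, we start from the equilibrium \emph{payoffs}, which can be found with no such computation. Whatever the others do, an RPP can bring the total commitment to its optimal level. The expected settlement price then equals the day-ahead price, so the RPP's own commitment cancels from its expected payoff. Each RPP can therefore secure a fixed amount. These amounts exhaust the largest possible total, so they must be the equilibrium payoffs. Efficiency, stability and no collusion follow before any individual commitment is known, and the identity behind this argument also gives uniqueness and existence. We need only strictly ordered prices, finite means, and a continuous, invertible distribution function of total output, together with the slope condition for existence.

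Several ingredients are known. The secured amounts, and the inequality that puts them in the core, are the dual allocation of newsvendor games \cite{MS,CZ}; for wind aggregation see \cite{Zhao15}. In the storage game, the equality of expected prices and the equilibrium costs are stated as properties of the equilibrium \cite[Theorems 11 and 14(d)]{Kalathil}. Adding up one deviation inequality per player is a standard way to bound the price of anarchy \cite{Rough}. The final sign check in our existence proof is that of \cite[Appendix C]{KZ}. What is new, to our knowledge, is the deviation that lets each RPP \emph{secure} its dual allocation, and the resulting proof without first-order conditions.

One assertion of \cite{KZ} is not proven here, because it is \emph{false} for arbitrage-free prices: that a violation of the slope condition always leads to non-existence at some prices. We give a counterexample and prove corrected versions. We also show that the second game used in \cite{KZ} to prove stability may have no pure NE. Our proof of stability does not use that game.

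Sections \ref{sec:model} and \ref{sec:goals} set out the model and the desired properties. Section \ref{sec:main} states the main results, and Section \ref{sec:proof} contains their entire proof. Section \ref{sec:expost} treats the ex-post properties, Section \ref{sec:ex} gives the examples and the corrected converse, and Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}

Let $\N=\{1,\dots,N\}$ be the set of RPPs, and let $X_i$ be the random output of RPP $i$. A set used as a subscript denotes a sum, as in $X_\T\triangleq\sum_{i\in\T}X_i$. We write $S\triangleq X_\N$ for the total output, $F$ for its distribution function, and $I\triangleq\{s:0<F(s)<1\}$.

Energy is sold a day ahead at the price $p^f$. In real time, a shortfall is bought at $p^{r,b}$ and a surplus is sold at $p^{r,s}$. A seller that commits $t$ and produces $x$ thus earns
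\begin{equation}
V(t,x)\triangleq p^ft-p^{r,b}(t-x)_++p^{r,s}(x-t)_+ .
\end{equation}
We make two assumptions.
\begin{itemize}
\item[A1)] $p^{r,s}<p^f<p^{r,b}$.
\item[A2)] Each $X_i$ has a finite mean, and $F$ is continuous on $\mathbb{R}$ and strictly increasing on $I$.
\end{itemize}
Hence $I$ is an open interval that contains $S$ almost surely, and each of its nonempty open subintervals has positive probability. Define
\begin{equation}\label{eq:q}
\Delta\triangleq p^{r,b}-p^{r,s},\qquad
q\triangleq F^{-1}\Big(\frac{p^f-p^{r,s}}{\Delta}\Big)\in I .
\end{equation}

\begin{remark}[The Assumptions]
A2 holds in the model of \cite{KZ}, where expected payoffs are finite, $F$ is invertible, and the outputs also have a joint density. A1 is implicit there: it says that the argument of $F^{-1}$ in \eqref{eq:q} lies in $(0,1)$. The remaining prices are discussed in Appendix \ref{app:prices}.
\end{remark}

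\subsection{The Mechanism and Its Non-Cooperative Game}

Each RPP $i$ submits a commitment $c_i\in\mathbb{R}$, and the aggregator commits $c_\N$. Fix any $p^*\in[p^{r,s},p^{r,b}]$. For a total commitment $t$, define the random \emph{settlement price}
\begin{equation}
\lambda_t\triangleq
\begin{cases}
p^{r,b}&\text{if }S<t,\\
p^*&\text{if }S=t,\\
p^{r,s}&\text{if }S>t.
\end{cases}
\end{equation}
The PAM of \cite{KZ} pays RPP $i$ the amount
\begin{equation}\label{eq:pam}
\Pay_i\triangleq p^fc_i+\lambda_{c_\N}(X_i-c_i).
\end{equation}
These payments sum to $V(c_\N,S)$, so the budget is always balanced. Let $\pi_i(c)\triangleq\E[\Pay_i]$, where $c=(c_1,\dots,c_N)$. The profile $c$ is a \emph{pure NE} if no RPP $i$ can increase $\pi_i$ by changing $c_i$ alone.

\section{Desired Efficiency and Stability Properties}\label{sec:goals}

Besides existence, uniqueness and a closed form, the following properties of a pure NE $c$ are sought in \cite{KZ}.
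\begin{enumerate}
\item \emph{Efficiency}: $c_\N$ maximizes $\E[V(t,S)]$ over $t\in\mathbb{R}$.
\item \emph{Individual rationality}: $\pi_i(c)\ge\E[V(t,X_i)]$ for all $i\in\N$ and $t\in\mathbb{R}$.
\item \emph{Stability / In the core}: No subset does better on its own, whatever it commits:
\begin{equation}\label{eq:core}
\sum_{i\in\T}\pi_i(c)\ge\E[V(t,X_\T)],\quad\forall\,\T\subseteq\N,\ t\in\mathbb{R}.
\end{equation}
\item \emph{No collusion}: For a nonempty $\T\subseteq\N$, the \emph{merged game} replaces the RPPs in $\T$ by one player with output $X_\T$. At any pure NE of that game, this player's expected payoff is at most $\sum_{i\in\T}\pi_i(c)$.
\end{enumerate}

\section{Main Results}\label{sec:main}

The results below concern the PAM \eqref{eq:pam} and are numbered as in \cite{KZ}.

\begin{theorem}\label{thm:unique}
Under A1 and A2, there is at most one pure NE. If $c$ is a pure NE, then for every $i$ the following limit exists, and
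\begin{equation}\label{eq:closed}
c_i=\E[X_i\mid S=q]\triangleq\lim_{h\downarrow0}\E[X_i\mid q<S<q+h].
\end{equation}
\end{theorem}

\begin{remark}[Conditioning on $S=q$]\label{rk:cond}
Let $m_i:I\to\mathbb{R}$ be a version of the conditional mean, so that $m_i(S)=\E[X_i\mid S]$ almost surely. If $m_i$ is continuous at $q$, the limit in \eqref{eq:closed} is $m_i(q)$. If $F$ and $G_i(t)\triangleq\E[X_i\one\{S<t\}]$ are differentiable at $q$ and $F'(q)>0$, the limit is $G_i'(q)/F'(q)$, which is the ratio obtained in \cite[Appendix B]{KZ}. Theorem \ref{thm:unique} needs neither hypothesis.
\end{remark}

\begin{theorem}\label{thm:exist}
Under A1 and A2, a pure NE exists if the functions $m_i$ are differentiable and satisfy the \emph{slope condition}
\begin{equation}\label{eq:slope}
m_i'(s)\le1,\qquad\forall\, i\in\N,\ s\in I .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:eff}
Under A1 and A2, every pure NE $c$ is efficient: $c_\N=q$, and $q$ is the unique maximizer of $\E[V(t,S)]$.
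\end{corollary}

\begin{theorem}\label{thm:stable}
Under A1 and A2, every pure NE satisfies individual rationality, is in the core, and satisfies no collusion with equality.
\end{theorem}

Theorem 2 of \cite{KZ} also asserts a converse, which we refute and correct in Section \ref{sec:ex}.

\section{Analysis and Proofs of the Main Results}\label{sec:proof}

\subsection{Understanding the PAM}

\subsubsection{A Payoff Identity}
By \eqref{eq:q}, $\E[\lambda_q]=p^{r,s}+\Delta F(q)=p^f$. Put $a_i\triangleq\E[\lambda_qX_i]$. Replacing $p^f$ by $\E[\lambda_q]$ in the expectation of \eqref{eq:pam} gives
\begin{equation}\label{eq:id}
\pi_i(c)=a_i+\E\big[(\lambda_{c_\N}-\lambda_q)(X_i-c_i)\big].
\end{equation}
Since $S$ has no atoms, the price difference is almost surely
\begin{equation}\label{eq:window}
\lambda_t-\lambda_q=\Delta\big(\one\{q<S<t\}-\one\{t<S<q\}\big).
\end{equation}

\subsubsection{The Payoff That Each RPP Can Secure}
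The last term of \eqref{eq:id} vanishes when $c_\N=q$, and any one RPP can bring this about. This determines the equilibrium payoffs.

\begin{lemma}\label{lem:secure}
The function $\E[V(t,S)]$ has the unique maximizer $t=q$. At every pure NE $c$, we have $c_\N=q$ and $\pi_i(c)=a_i$ for all $i$.
\end{lemma}
\begin{IEEEproof}
For any profile $c$ with total $t$, summing \eqref{eq:id} gives
\begin{equation}\label{eq:sum}
\E[V(t,S)]=\sum_i\pi_i(c)=a_\N+\E[(\lambda_t-\lambda_q)(S-t)].
\end{equation}
By \eqref{eq:window}, the product in the last term is negative when $S$ lies strictly between $q$ and $t$, and is almost surely zero otherwise. So by A2 the total payoff is less than $a_\N$ for $t\ne q$, while it equals $a_\N$ for $t=q$.

By \eqref{eq:id}, RPP $i$ obtains exactly $a_i$ if it submits $q-\sum_{j\ne i}c_j$. At a pure NE, therefore, $\pi_i(c)\ge a_i$ for all $i$, and the total payoff is at least $a_\N$. Hence $t=q$, and \eqref{eq:id} gives $\pi_i(c)=a_i$.
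\end{IEEEproof}

\subsubsection{The Gain from a Deviation}
When $c_\N=q$, the last term of \eqref{eq:id}, evaluated after a deviation, is exactly the gain from that deviation.

\begin{lemma}\label{lem:ne}
A profile $c$ is a pure NE if and only if $c_\N=q$ and, for all $i$ and all $h>0$,
\begin{align}
\E[X_i\mid q<S<q+h]&\le c_i+h,\label{eq:up}\\
\E[X_i\mid q-h<S<q]&\ge c_i-h.\label{eq:down}
\end{align}
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:secure}, we may assume $c_\N=q$. By \eqref{eq:id} and \eqref{eq:window}, the gains of RPP $i$ from moving to $c_i+h$ and to $c_i-h$ are, respectively,
\begin{align*}
&\Delta\,\E[(X_i-c_i-h)\one\{q<S<q+h\}],\\
&\Delta\,\E[(c_i-h-X_i)\one\{q-h<S<q\}].
\end{align*}
They are nonpositive exactly when \eqref{eq:up} and \eqref{eq:down} hold.
\end{IEEEproof}

\subsection{Proofs of the Main Results}

Corollary \ref{cor:eff} is contained in Lemma \ref{lem:secure}.

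\begin{IEEEproof}[Proof of Theorem \ref{thm:unique}]
At a pure NE, each of the $N$ numbers $\E[X_i\mid q<S<q+h]-c_i$ is at most $h$ by \eqref{eq:up}. Their sum is $\E[S\mid q<S<q+h]-q\ge0$. Each of them thus lies in $[-(N-1)h,\,h]$. Letting $h\downarrow0$ gives \eqref{eq:closed}, which determines $c$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:exist}]
Take $c_i=m_i(q)$. Since $\sum_im_i(S)=S$ almost surely, continuity and A2 give $c_\N=q$. By \eqref{eq:slope}, $m_i(S)\le c_i+h$ when $q<S<q+h$, and $m_i(S)\ge c_i-h$ when $q-h<S<q$. Averaging over these two events gives \eqref{eq:up} and \eqref{eq:down}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stable}]
By Lemma \ref{lem:secure}, the RPPs in $\T$ receive $a_\T=\E[\lambda_qX_\T]$ in total.

\emph{a. Stability and Individual Rationality:} For either sign of $x-t$, the definition of $V$ gives
\begin{equation}\label{eq:dual}
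V(t,x)\le p^ft+\lambda(x-t),\quad\forall\lambda\in[p^{r,s},p^{r,b}].
\end{equation}
Set $x=X_\T$ and $\lambda=\lambda_q$, and take expectations. As $\E[\lambda_q]=p^f$, we obtain $\E[V(t,X_\T)]\le a_\T$, which is \eqref{eq:core}. Individual rationality is the case $\T=\{i\}$.

\emph{b. No Collusion:} Merging leaves $S$, and hence $q$ and $\lambda_q$, unchanged. By Lemma \ref{lem:secure} applied to the merged game, the joint player receives $\E[\lambda_qX_\T]=a_\T$ at any pure NE of that game.
\end{IEEEproof}

\section{Ex-post Properties of the Mechanism}\label{sec:expost}

The PAM also has properties that hold for every realization, provided that a subset of RPPs keeps its total commitment when it leaves or merges. They are due to Khazaei and Zhao \cite{KZ17,KZ}; see also \cite{Chak}. We include them because they follow at once from \eqref{eq:dual}.

\begin{theorem}\label{thm:expost}
Let $p^{r,s}\le p^{r,b}$. For all commitments, all realized outputs and all nonempty $\T\subseteq\N$, the RPPs in $\T$ receive at least $V(c_\T,X_\T)$ in total. They receive the same total if they merge and submit $c_\T$.
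\end{theorem}
\begin{IEEEproof}
In both cases, \eqref{eq:pam} pays them $p^fc_\T+\lambda_{c_\N}(X_\T-c_\T)$. This is at least $V(c_\T,X_\T)$ by \eqref{eq:dual}.
\end{IEEEproof}

\section{Examples and a Corrected Converse}\label{sec:ex}

\subsection{Setup of the Examples}

Let $U,Z_1,\dots,Z_N$ be independent and uniform on $[0,1]$, and let $\bar Z$ be the average of the $Z_i$. Given numbers $\beta_i$ that sum to one, put $K=1+\max_i|\beta_i|$ and
\begin{equation}
X_i=K+\beta_iU+Z_i-\bar Z .
\end{equation}
These outputs are bounded and nonnegative. They have a joint density, because the affine map from $(U,Z_1,\dots,Z_N)$ to the outputs is onto $\mathbb{R}^N$. The total $S=NK+U$ is uniform, and $m_i(s)=K+\beta_i(s-NK)$. The model of \cite{KZ} therefore applies.

Take any prices satisfying A1. By Theorem \ref{thm:unique}, the only candidate for a pure NE is $c_i=m_i(q)$. Given the event in \eqref{eq:up} or in \eqref{eq:down}, $|S-q|$ is uniform on an interval $(0,\ell)$, where $\ell\le h$, with equality for small $h$. Each of the two inequalities then reads $\beta_i\ell/2\le h$. Hence
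\begin{equation}\label{eq:two}
\text{a pure NE exists}\iff\max_i\beta_i\le2 .
\end{equation}

\subsection{Two Counterexamples}

\begin{example}[The Slope Condition Is Not Necessary]\label{ex:conv}
Theorem 2 of \cite{KZ} asserts that, if \eqref{eq:slope} fails, then some prices admit no pure NE. Take $\beta=(3/2,-1/2)$. Then \eqref{eq:slope} fails at every $s$, yet by \eqref{eq:two} a pure NE exists at all prices satisfying A1. Appendix \ref{app:prices} extends this to all \emph{arbitrage-free} prices, i.e., all prices with $p^{r,s}\le p^f\le p^{r,b}$.

The argument in \cite[Appendix C]{KZ} takes a small increase $h$ in the commitment of RPP $k$ to be profitable whenever $m_k'>1$. In our examples the gain is $\Delta(\beta_k/2-1)h^2$, which is negative for $\beta_k<2$.
\end{example}

\begin{example}[A Merged Game with No Pure NE]\label{ex:merge}
Take $\beta=(1,1,1,-2)$, so that \eqref{eq:slope} holds. If the first three RPPs merge, the joint player has slope $3$. By the computation leading to \eqref{eq:two}, the merged game has no pure NE at any prices satisfying A1. Thus no collusion cannot be strengthened to assert that such an NE exists. The proof of stability in \cite[Section V-B]{KZ} uses one, and so does not cover this case. Stability nevertheless holds, by Theorem \ref{thm:stable}.
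\end{example}

\subsection{The Corrected Converse}

The converse becomes true if the threshold is doubled, if the outputs are Gaussian, or if the distribution of the total may vary along with the prices. The proof is in Appendix \ref{app:conv}.

\begin{theorem}\label{thm:conv}
Assume A2, and let $m_k$ be differentiable for some RPP $k$. In each of the following cases, there are prices satisfying A1 at which no pure NE exists.
\begin{itemize}
\item[a)] $m_k'(s)>2$ for some $s\in I$.
\item[b)] $m_k'(s)>1$ for some $s\in I$, and the outputs are jointly Gaussian.
\item[c)] $m_k'(s)>1$ for some $s\in I$, and the distribution is reweighted by a suitably chosen positive bounded function of $S$, which preserves A2 and all the $m_i$.
\end{itemize}
\end{theorem}

By \eqref{eq:two}, the constant $2$ in a) cannot be lowered. By b), the constant $1$ in Theorem \ref{thm:exist} cannot be raised.

\section{Conclusion}\label{sec:concl}

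Under A1 and A2, the mechanism of Khazaei and Zhao lets every RPP secure its dual allocation by its own choice of commitment. As these allocations sum to the optimum, they are the payoffs at any pure NE, and efficiency, stability and no collusion follow. The same payoff identity gives the closed form of the NE and its existence under the slope condition. For differentiable conditional means, slopes of at most one are sufficient for existence at all prices satisfying A1, and slopes of at most two are necessary. Neither constant can be improved.

\appendices

\section{Proof of Theorem \ref{thm:conv}}\label{app:conv}

Suppose that a pure NE exists at all prices satisfying A1. Every point of $I$ equals $q$ for some such prices, and then $c_k=m_k(q)$ by Theorem \ref{thm:unique} and Remark \ref{rk:cond}. Let $u<v$ be in $I$, and put $h=v-u$. Applying \eqref{eq:down} at $q=v$ and \eqref{eq:up} at $q=u$ gives
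\begin{equation}\label{eq:both}
m_k(v)-h\le\E[m_k(S)\mid u<S<v]\le m_k(u)+h .
\end{equation}
It suffices to contradict \eqref{eq:both} in each case.

\emph{Case a):} From \eqref{eq:both}, $m_k(v)-m_k(u)\le2(v-u)$ for all $u<v$ in $I$. Hence $m_k'\le2$ on $I$, a contradiction.

\emph{Case b):} Here $I=\mathbb{R}$, and $m_k$ is affine with some slope $\beta>1$. With $v=u+1$, \eqref{eq:both} gives
\[
\beta\,\E[S-u\mid u<S<u+1]\le1 .
\]
Let $S$ have mean $\mu$ and variance $\sigma^2>0$. The conditional density of $S-u$ at $y\in(0,1)$ is proportional to $\exp\{((\mu-u)y-y^2/2)/\sigma^2\}$. It concentrates at $y=1$ as $u\to-\infty$. Hence $\beta\le1$, a contradiction.

\emph{Case c):} Choose $u<v$ in $I$ with $m_k(v)>m_k(u)+h$, where $h=v-u$. By continuity, $m_k>m_k(u)+h$ on a nonempty open interval $J\subset(u,v)$. Reweight the distribution by $w(S)=1+L\one\{S\in J\}$, where $L>0$, and normalize. This preserves A2, the interval $I$, and the conditional distribution of the outputs given $S$. Since $J$ has positive probability, for large $L$ we have
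\[
\E\big[w(S)\big(m_k(S)-m_k(u)-h\big)\one\{u<S<v\}\big]>0 .
\]
So the reweighted distribution violates the right inequality in \eqref{eq:both}.

\section{Prices That Do Not Satisfy A1}\label{app:prices}

The only restriction on prices written out in \cite{KZ} is $p^{r,s}\le p^{r,b}$. Apart from A1, this leaves three cases.

\emph{Case i) $p^f\notin[p^{r,s},p^{r,b}]$:} We have
\[
\pi_i(c)=\E[\lambda_{c_\N}X_i]+c_i\big(p^f-\E[\lambda_{c_\N}]\big).
\]
The first term is bounded. The factor multiplying $c_i$ has constant sign and is bounded away from zero. So $\pi_i$ is unbounded above in $c_i$, and no pure NE exists for any distribution. If these prices were admitted, the existence assertion in \cite[Theorem 2]{KZ} would be false and its converse trivial.

\emph{Case ii) $p^{r,s}=p^f=p^{r,b}$:} Payoffs do not depend on commitments. Every profile is a pure NE and has all four properties of Section \ref{sec:goals}.

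\emph{Case iii) $p^{r,s}=p^f<p^{r,b}$ or $p^{r,s}<p^f=p^{r,b}$:} Take $q$ to be the lower or the upper endpoint of $I$, respectively. It must be finite for \eqref{eq:q} to have a meaning, as it is in Example \ref{ex:conv}. Then $\E[\lambda_q]=p^f$, so \eqref{eq:id}--\eqref{eq:sum} still hold. Each RPP can secure $a_i$, and the total payoff is at most $a_\N$. Hence every pure NE has $\pi_i=a_i$, which gives efficiency and Theorem \ref{thm:stable}.

The sufficiency part of Lemma \ref{lem:ne} also holds, once the inequality with a null conditioning event is omitted, since the corresponding deviations gain zero. If the $m_i$ extend continuously to $q$, the existence proofs of Theorem \ref{thm:exist} and Example \ref{ex:conv} therefore apply as before.

Uniqueness, however, fails. Let $p^f=p^{r,s}$, and let $c$ be a pure NE; then $c_\N\le q$ by \eqref{eq:sum}. When RPP $i$ brings the total to $t$, its payoff is
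\[
a_i+\Delta\,\E\Big[\Big(X_i-t+\sum_{j\ne i}c_j\Big)\one\{S<t\}\Big].
\]
This equals $a_i$ for $t\le q$, and it does not increase when the other commitments are lowered. So every profile obtained from $c$ by lowering commitments is also a pure NE. For $p^f=p^{r,b}$, the same holds with commitments raised.

\end{document}
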